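# Automorphism Groups of Markov Logic Networks and Domain-Independent Symmetry Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetries of a Markov logic network can be found by grounding it, at a cost that grows with the domain, or by renaming objects, which misses some of them. We show how to obtain the orbits of the full automorphism group without grounding on the actual domain. For a quantifier-free network with at most $k$ variables per formula and arity at most $k$, one grounds on $3k-1$ anonymous objects, tags $2k-1$ of them, and computes the automorphisms of one colored graph. The result is a valid lifting partition at every domain size, and it is exactly the orbit partition at every size above an explicit threshold. The proof shows that an isomorphism on a single large domain yields a support-preserving isomorphism on $2k-1$ objects, and that any such isomorphism extends to all domains. The number $2k-1$ is optimal for every prime $k$. With quantifiers, the problem becomes undecidable.

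## 1 Introduction

Lifted inference needs to know which variables and features of a model are interchangeable. Bui, Huynh and Riedel [1] identified these classes as the orbits of an automorphism group, and gave two ways to find symmetries of a Markov logic network (MLN). The first runs a graph automorphism program on the ground network, and so depends on the domain size. The second uses the group that renames objects. It needs no grounding, but in their experiment it produced a finer partition. This leaves a natural question: *can the orbits of the full group also be computed independently of the domain size?*

The methods we know fall on one side or the other. Ground detection is used in [2, 3], and the first-order method of [4] finds symmetries that permute constants. In constraint programming, Mears et al. [5] guess parametrized symmetries from small instances, with no guarantee of completeness. There are two real obstacles. A symmetry of a small grounding can be an accident of its size. Also, a symmetry that is present at every size need not be describable by any rule that treats the objects alike.

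In this paper we answer the question affirmatively for all quantifier-free MLNs. We first prove a theorem about sequences of graphs built uniformly from a set of objects. Two such sequences are isomorphic at every size if and only if they are isomorphic at one sufficiently large size, and this holds if and only if two small colored graphs are isomorphic. We then obtain the orbits of an MLN, together with its lifted local and cycle polytopes, from one small grounding. The number of anonymous objects needed does not depend on the number of formulas, predicates or constants.

## 2 Background on Markov Logic Networks and Their Automorphisms

An MLN [6] consists of finitely many predicates, named constants and weighted formulas. Except in Section 6, there is one sort of object and the formulas are quantifier-free. They may use equality and have no function symbols. Throughout, $k\ge1$ bounds the arity of each predicate and the number of variables in each formula. Evidence about the named constants can be written as ground formulas, or by replacing an observed predicate with its definition in terms of equality.

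Let $\Omega$ be a countably infinite set of *anonymous objects*. A finite set $D\subset\Omega$, together with the named constants, gives an exponential family $\mathcal F_D$. Its binary variables are the ground atoms. It has one feature $\phi_j$ for each pair $j$ of a formula and a substitution, namely the truth value of that grounding. We call $n=|D|$ the domain size. The *scope* of a feature is the set of atoms on which it actually depends.

The formulas are divided into groups with tied weights, and this induces a partition $\Delta$ of the features. In [1] each formula is its own group. The group $\mathbb A_\Delta[\mathcal F_D]$ consists of the pairs $(\pi,\gamma)$ of permutations of the atoms and of the features such that $\gamma$ preserves every cell of $\Delta$ and
$$\phi_{\gamma(j)}(\omega)=\phi_j(\omega^\pi)\quad\text{for all features } j\text{ and worlds }\omega, \tag{2.1}$$
where $(\omega^\pi)_u=\omega_{\pi(u)}$. Its orbits on features form a *lifting partition*: the variational inference problem keeps its value when mean parameters in the same cell are forced to be equal [1, Corollary 4.3]. Every refinement of a lifting partition is again one. The *renaming group* $\mathbb S(D)$ of permutations of $D$ acts through $\mathbb A_\Delta[\mathcal F_D]$.

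## 3 Symmetry Across Domain Sizes

### 3.1 Templates

All graphs below are vertex-colored, and isomorphisms preserve colors.

**Definition 3.1.** A *template of width $k$* is a graph $A$, an action of $\mathbb S(\Omega)$ on $A$ by automorphisms, and a set $\operatorname{supp}x\subset\Omega$ for each vertex $x$, such that:

1. $\operatorname{supp}(\sigma x)=\sigma(\operatorname{supp}x)$, and $\sigma x=x$ whenever $\sigma$ fixes $\operatorname{supp}x$ pointwise;
2. $|\operatorname{supp}x|\le k$ for each vertex $x$, and $|\operatorname{supp}x\cup\operatorname{supp}y|\le k$ for each edge $xy$;
3. for finite $D$, the subgraph $A(D)$ induced on the vertices with support inside $D$ is finite.

The isomorphism class of $A(D)$ depends only on $|D|$. Templates give FI-graphs in the sense of Ramos and White [7]. The Kneser graphs and the Johnson graphs are examples.

The template $A_M$ of an MLN $M$ has the following vertices:

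- each ground atom $u$, and a vertex $\neg u$ joined to $u$;
- each feature $j$;
- a *row* $(j,\alpha)$ for each assignment $\alpha$ to the scope of $j$ that makes $\phi_j$ equal to $1$. The row is joined to $j$ and to the literals that $\alpha$ makes true.

Atoms, negations and rows receive three colors, and each cell of $\Delta$ receives a further color. The support of a literal is the set of anonymous objects in it. The support of a feature, and of each of its rows, is the set of anonymous objects in its substitution. The supports at the two ends of an edge are nested, so $A_M$ has width $k$.

This encoding is a variant of those in [1, 2]. The rows ensure that we recover the whole group.

**Proposition 3.2.** *Restriction to atoms and features identifies the automorphism group of $A_M(D)$ with $\mathbb A_\Delta[\mathcal F_D]$.*

### 3.2 The Persistent Partition

A *type* is an orbit of $\mathbb S(\Omega)$ on $r$-tuples of vertices. For each $r$ there are finitely many types. If $n=|D|\ge rk$, each type meets $A(D)^r$ in exactly one renaming orbit. The orbits of the full automorphism group of $A(D)$ therefore define a partition $\varphi_n$ of one fixed finite set. We suppress $r$ in this notation.

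**Definition 3.3.** The *persistent partition* $\varphi_\infty$ is the coarsest common refinement of the partitions $\varphi_n$, $n\ge rk$.

For an MLN and $r=1$, the partition $\varphi_\infty$ groups the features into a lifting partition at every size $n\ge k$. It is the coarsest grouping of types that automorphisms justify at all these sizes.

**Example.** Tie the following four formulas, each conjoined with $x\ne y$:
$$u\wedge q(x,y)\wedge\neg q'(x,y),\qquad u\wedge q'(x,y)\wedge\neg q(x,y),$$
$$v\wedge p(x,y)\wedge\neg p(y,x),\qquad v\wedge p'(x,y)\wedge\neg p'(y,x).$$
Each of the nullary atoms $u,v$ is attached in the same way to $n(n-1)$ disjoint pairs of atoms. Hence $u$ and $v$ share an orbit for every $n$. However, a transposition of two objects preserves $(n-2)(n-3)$ of the pairs at $u$, and two more than that at $v$. So no automorphism that takes $u$ to $v$ commutes with any transposition. For large $n$, no fixed rule written with equality and finitely many named objects describes this symmetry.

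*Remark.* The example separates our problem from the definable isomorphism problem of Keshvardoost et al. [8]. Our problem also differs from isomorphism over an infinite domain, where stars with $n$ and $n^2$ leaves become isomorphic.

*Remark.* Known results already imply that $\varphi_n$ is eventually constant. Homomorphism counts into $A(D)$ are eventually polynomial in $n$ [7, Corollary F], and such counts determine a finite structure [9]. This argument involves infinitely many polynomials. It gives neither a bound on the point of stabilization nor a way to compute the limit.

## 4 Isomorphism of Templates

Let $A$ and $B$ be templates of width $k$. Let $L\ge1$ bound the number of vertices with any given support in each of them.

**Definition 4.1.** An isomorphism $g:A(D)\to B(D)$ *respects* a set $T\subseteq D$ if $\operatorname{supp}(gx)\cap T=\operatorname{supp}x\cap T$ for every vertex $x$. It is *anchored* if it respects $D$, that is, if it preserves supports.

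An anchored isomorphism restricts to every subset of $D$. It need not commute with renamings.

### 4.1 From a Large Domain to a Small One

An arbitrary isomorphism can ignore supports completely. We can make it respect one more object, at the price of shrinking the domain.

**Proposition 4.2.** *Let $T\subset S\subset D$ be finite, let $a\in S\setminus T$, and suppose that*
$$|D|-|S|>k!\,L\,(|S|+1)^k.$$
*If some isomorphism $A(D)\to B(D)$ respects $T$, then some isomorphism $A(S)\to B(S)$ respects $T\cup\{a\}$.*

The proof reads off the number of points of an orbit that lie in $A(S)$ from a congruence for the size of the orbit. It then places the vertices of $A(S)$ one at a time, in the spirit of the uniqueness of finite envelopes in [10].

### 4.2 From a Small Domain to Every Domain

**Theorem 4.3.** *If $|D|\ge2k-1$, every anchored isomorphism $A(D)\to B(D)$ extends to an anchored isomorphism $A(E)\to B(E)$ for every finite $E\supseteq D$.*

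This is a nonabelian counterpart of the bound of Church and Ellenberg on torsion in FI-modules [11, Corollary F]. The groups that occur here are arbitrary finite groups, and we do not use their result. Our proof makes local isomorphisms compatible by successive corrections. That device comes from Moore's proof that simplicial groups are Kan complexes [12, Theorem 17.1]. Here transpositions and an induction take the place of degeneracy maps.

### 4.3 Characterization of Isomorphic Templates

Put
$$n_0(k,L)=(3\,k!\,L)^{1+k+k^2+\dots+k^{2k-1}},$$
and order $\Omega$ as the positive integers.

**Theorem 4.4.** *The following are equivalent.*

1. *$A(D)\cong B(D)$ for every finite $D$.*
2. *$A(D)\cong B(D)$ for one finite $D$ with $|D|\ge n_0(k,L)$.*
3. *There is an anchored isomorphism $A(T)\to B(T)$ with $|T|=2k-1$.*
4. *There is a support-preserving isomorphism $g:A\to B$ such that $g(\sigma x)=\sigma g(x)$ whenever $\sigma$ is increasing on $\operatorname{supp}x$.*

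Condition 3 is a single instance of colored graph isomorphism. Condition 4 says that one finite table describes an isomorphism at every size, once the objects are ordered. The example in Section 3.2 shows that the order cannot be omitted.

## 5 Detecting Symmetries on a Small Domain

### 5.1 The Tagged Graph

Let $A$ be a template of width $k$ and let $C\subset\Omega$ be finite. Choose a set $T$ of $2k-1$ further objects. The *tagged graph* $\mathfrak H(C)$ is $A(C\cup T)$, with each vertex $x$ additionally colored by the set $\operatorname{supp}x\cap T$. Let $N$ be its number of vertices.

**Theorem 5.1.** *For $r$-tuples $\bar x,\bar y$ of vertices of $A(C)$, the following are equivalent.*

1. *An automorphism of $\mathfrak H(C)$ takes $\bar x$ to $\bar y$.*
2. *For every finite $D\supseteq C$, an automorphism of $A(D)$ takes $\bar x$ to $\bar y$.*
3. *For one finite $D\supseteq C$ with $|D|\ge|C|+n_0(k,N)$, an automorphism of $A(D)$ takes $\bar x$ to $\bar y$.*

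If $|C|=rk$, every type has a representative in $A(C)^r$. This immediately gives the answer to our question.

**Corollary 5.2.** *Let $|C|=rk$. The orbits of the automorphism group of $\mathfrak H(C)$ on $A(C)^r$ are the cells of $\varphi_\infty$, and $\varphi_n=\varphi_\infty$ for all $n\ge rk+n_0(k,N)$.*

For the atoms and features of an MLN, the algorithm is as follows.

1. Build $A_M$ on the named constants and $3k-1$ anonymous objects.
2. Tag $2k-1$ of these objects, and color each vertex by the set of tagged objects in its support.
3. Compute the orbits of this graph, and keep those whose vertices involve no tagged object.

The threshold plays no part in the algorithm or in the validity of its output. It only bounds the sizes at which additional, accidental symmetries can merge cells.

Let $\ell$ bound the number of atoms in a formula, not counting equalities.

**Corollary 5.3.** *The persistent partition of the atoms and features of an MLN is computable in deterministic exponential time. For fixed $k\ge1$ and $\ell\ge2$, computing it is polynomial-time equivalent to graph isomorphism, and the threshold is polynomial in the size of the MLN.*

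### 5.2 Lifted Local and Cycle Polytopes

Suppose that every feature has at most two atoms in its scope. The lifted local polytope of [1] is built from the graph $\bar{\mathcal G}$ of node, edge and arc orbits. The lifted cycle constraints also need the orbit graphs $\bar{\mathcal G}[i]$ of the stabilizers of single atoms $i$. All of these are determined by the orbits on triples.

**Corollary 5.4.** *Let $|C|=3k$. For $n\ge3k+n_0(k,N)$, the graphs $\bar{\mathcal G}$ and $\bar{\mathcal G}[i]$ of the full group $\mathbb A_\Delta[\mathcal F_D]$ do not depend on $n$ and can be computed from $\mathfrak H(C)$. The same holds for the lifted local and cycle polytopes. The coefficients of the lifted MAP objective are polynomials in $n$ of degree at most $k$.*

### 5.3 Symmetries of the Distribution

For particular weights, a permutation of the atoms may preserve the distribution without permuting the features. These symmetries behave in the same way.

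**Corollary 5.5.** *Fix real weights for an MLN, and let $\bar x,\bar y$ be tuples of atoms with supports in $C$. Suppose that, for infinitely many sizes of $D\supseteq C$, a permutation of the atoms takes $\bar x$ to $\bar y$ and preserves the distribution. Then such a permutation exists for every finite $D\supseteq C$. For rational weights, this is decidable.*

## 6 Limits of Small-Domain Detection

The number of tagged objects cannot be reduced in general. The example behind the next result is a modular version of the inclusion-matrix example in [11].

**Proposition 6.1.** *For every prime $k$, Theorem 5.1 fails for some MLN if $2k-1$ is replaced by $2k-2$. Consequently, so do Theorems 4.3 and 4.4.*

The tags are also necessary. No number of untagged objects that depends only on $k$ gives a correct test.

**Proposition 6.2.** *For all $c,k\ge1$, there is an MLN with one $k$-variable formula and $c$ constants in which two nullary atoms share an orbit if and only if $n=c^k$.*

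Finally, we consider two extensions of the language.

**Proposition 6.3.** *Let $u,v$ be nullary atoms of an MLN.*

1. *If quantifiers are allowed, it is undecidable whether $u$ and $v$ share an orbit at every positive domain size.*
2. *For quantifier-free MLNs with several sorts, it is decidable whether they share an orbit for all choices of the domain sizes. It is undecidable whether they do so for some choice.*

## 7 The Semi-Transitive Model

We work out by hand the model used in the experiments of [1]. Write $\mathsf A,\mathsf B$ for its constants and $xy$ for the atom $\mathrm{pred}(x,y)$, and treat the observation as closed-world evidence. The nonconstant features are $xy\Leftrightarrow yz$ for distinct $x,y,z$, and one unary feature on $\mathsf{AB}$.

With $a,b$ denoting distinct anonymous objects, the atoms have ten types. The persistent partition has six cells:
$$\{\mathsf{AA},\mathsf{BB},aa\},\quad\{\mathsf{AB}\},\quad\{\mathsf Ba,a\mathsf A\},\quad\{\mathsf{BA}\},\quad\{\mathsf Aa,a\mathsf B\},\quad\{ab\}.$$
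The first cell consists of the isolated atoms. The other two merges come from the automorphism $xy\mapsto\sigma(y)\sigma(x)$, where $\sigma$ exchanges $\mathsf A$ and $\mathsf B$.

No further merge occurs for $n\ge4$. The unary feature singles out $\mathsf{AB}$, and the third cell is its neighborhood. Atoms in the last three cells have, respectively, $0$, $n-1$ and $2$ neighbors in common with $\mathsf{AB}$.

## 8 Conclusion

On all large domains, the orbits of the full automorphism group of a quantifier-free MLN are determined by one tagged grounding with $3k-1$ anonymous objects. They can therefore be used for lifted inference with the same independence of the domain size as the renaming orbits. One quantitative gap remains. Our bound on the last accidental symmetry is doubly exponential in $k$, while the example in Proposition 6.2 is only singly exponential. We do not know the true order of this threshold.

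## 9 Proofs

**Proof of Proposition 3.2.**
Let a graph automorphism act as $\pi$ on atoms and as $\gamma$ on features. It preserves the cells of $\Delta$, takes $\neg u$ to $\neg\pi(u)$, and maps the rows of $j$ onto the rows of $\gamma(j)$. We have $\phi_j(\omega)=1$ exactly when some row of $j$ has all its adjacent literals true in $\omega$. This gives (2.1).

Conversely, (2.1) implies that $\pi$ maps the scope of $j$ onto the scope of $\gamma(j)$ and matches their satisfying assignments. Thus $(\pi,\gamma)$ extends to a graph automorphism. The extension is unique, because distinct rows of a feature have distinct neighborhoods. ∎

**Proof of Proposition 4.2.**
Let $U$ be either $S\setminus\{a\}$ or $S$, so that $T\subseteq U$. Put $t=|D\setminus U|$. The set $U$ has at most $(|S|+1)^k$ subsets of size at most $k$. Hence
$$t>k!\,\max(|A(U)|,|B(U)|). \tag{9.1}$$

*Step (1).* Let $X\subseteq A(D)$ and $Y\subseteq B(D)$ be vertex sets of equal size, both invariant under $\mathbb S(D\setminus U)$. We claim that
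$$|X\cap A(U)|=|Y\cap B(U)|. \tag{9.2}$$
By invariance, the number of $x\in X$ with $\operatorname{supp}x\setminus U=W$ depends only on $|W|$. So there are integers $c_j$ with
$$|X|=|X\cap A(U)|+\sum_{j=1}^k c_j\binom tj.$$
Since $j\binom tj=t\binom{t-1}{j-1}$, we obtain $k!\,|X|\equiv k!\,|X\cap A(U)|\pmod t$. The same holds for $Y$. Thus $t$ divides $k!$ times the difference of the two sides of (9.2). By (9.1), this difference is zero. Taking $X$ and $Y$ to be the whole vertex sets shows that $|A(U)|=|B(U)|$.

*Step (2).* Let $g:A(D)\to B(D)$ be an isomorphism that respects $T$. Let $Z\subseteq A(U)$ satisfy $g(Z)\subseteq B(U)$, and let $x\in A(U)$. We claim that some isomorphism respecting $T$ agrees with $g$ on $Z$ and takes $x$ into $B(U)$.

Let $H$ be the group of automorphisms of $A(D)$ that respect $T$ and fix $Z$ pointwise. Then $H'=gHg^{-1}$ is the group of all automorphisms of $B(D)$ that respect $T$ and fix $g(Z)$ pointwise. Renamings in $\mathbb S(D\setminus U)$ respect $T$ and fix $A(U)$ and $B(U)$ pointwise. They therefore act on $A(D)$ through $H$ and on $B(D)$ through $H'$.

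Step (1) now applies to the orbits $X=Hx$ and $Y=g(X)=H'(gx)$. Since $x\in X\cap A(U)$, there is an $h\in H$ with $ghx\in B(U)$. The isomorphism $gh$ proves the claim.

*Step (3).* Start with $Z=\emptyset$ and $U=S\setminus\{a\}$, and use Step (2) to add the vertices of $A(U)$ to $Z$ one by one. Then keep this $Z$ and continue with $U=S$. We obtain an isomorphism that respects $T$ and maps $A(U)$ into $B(U)$ for both choices of $U$. By Step (1), it maps $A(U)$ onto $B(U)$ in both cases. Its restriction to $A(S)$ respects $T\cup\{a\}$. ∎

**Proof of Theorem 4.3.**
We prove a stronger statement. For a finite set $P$ of objects, call an anchored isomorphism *$P$-local* if it fixes every vertex whose support does not contain $P$. When $P=\emptyset$, this is no condition. When $P\ne\emptyset$, we use the term only for $B=A$.

*Claim.* Let $P$ and $D$ be disjoint finite sets with $d=k-|P|\ge1$ and $|D|\ge2d-1$, and let $b\notin P\cup D$. Then every $P$-local isomorphism $g:A(P\cup D)\to B(P\cup D)$ extends to a $P$-local isomorphism on $E=P\cup D\cup\{b\}$.

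The theorem follows by applying the case $P=\emptyset$ repeatedly. We prove the claim by induction on $d$.

Put $a_0=b$, choose distinct $a_1,\dots,a_d\in D$, and let $E_i=E\setminus\{a_i\}$. Say that two maps are *compatible* if they agree wherever both are defined.

*Step (1).* We construct pairwise compatible $P$-local isomorphisms $g_j:A(E_j)\to B(E_j)$ for $0\le j\le d$, with $g_0=g$.

Suppose that $g_0,\dots,g_{j-1}$ have been constructed, where $1\le j\le d$. We define $P$-local isomorphisms $h_1,\dots,h_j:A(E_j)\to B(E_j)$ such that $h_i$ is compatible with $g_0,\dots,g_{i-1}$. We can then take $g_j=h_j$.

Let $\tau$ be the transposition $(a_0\,a_j)$, and set $h_1=\tau g_0\tau$. This map is anchored and $P$-local. It is compatible with $g_0$, because $\tau$ fixes every vertex of $A$ and of $B$ with support in $E_0\cap E_j$.

Now suppose that $h_i$ is defined, where $1\le i<j$. This case does not arise when $d=1$. Consider the anchored automorphism
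$$e=h_i^{-1}g_i\quad\text{of } A(E_i\cap E_j).$$
It fixes each vertex whose support does not contain $P$. It also fixes each vertex whose support omits some $a_l$ with $l<i$, since $h_i$ and $g_i$ both agree with $g_l$ there. Thus $e$ is $P'$-local for
$$P'=P\cup\{a_0,\dots,a_{i-1}\}\subseteq E_i\cap E_j.$$
We have $k-|P'|=d-i$, which lies between $1$ and $d-1$. Moreover,
$$|(E_i\cap E_j)\setminus P'|=|D|-1-i\ \ge\ 2d-2-i\ \ge\ 2(d-i)-1.$$
By the induction hypothesis, with $a_i$ as the new object, $e$ extends to a $P'$-local automorphism $\tilde e$ of $A(E_j)$.

Put $h_{i+1}=h_i\tilde e$. This map is $P$-local, and it is compatible with $g_i$ by the definition of $e$. It remains compatible with $g_l$ for $l<i$, because $\tilde e$ is the identity on $A(E_l\cap E_j)$.

*Step (2).* We glue the maps $g_i$. Define $\tilde gx=g_ix$ if $\operatorname{supp}x\subseteq E_i$ for some $i$, and $\tilde gx=x$ otherwise. In the second case $\operatorname{supp}x$ contains $a_0,\dots,a_d$. As $|P|+d+1>k$, it cannot also contain $P$. So this case occurs only when $P\neq\emptyset$ and $B=A$, and the definition makes sense.

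For each support, $\tilde g$ is a bijection between the vertices of $A$ and of $B$ with that support. It extends $g$, and it fixes every vertex whose support does not contain $P$.

It remains to check adjacency. Take vertices $x,y$, and let $W=\operatorname{supp}x\cup\operatorname{supp}y$.

- If $W\subseteq E_i$ for some $i$, then $g_i$ preserves their adjacency or non-adjacency.
- If $W$ does not contain $P$, then both vertices are fixed.
- Otherwise $W\supseteq P\cup\{a_0,\dots,a_d\}$, so $|W|>k$. Then neither $x,y$ nor their images are adjacent.

Thus $\tilde g$ is the required isomorphism. ∎

**Proof of Theorem 4.4.**
The implications (4)⇒(1)⇒(2) are immediate.

(2)⇒(3). Put $m=2k-1$, $\beta=3\,k!\,L$ and $e_i=1+k+\dots+k^i$. Let $s_0=m$, and let $s_i=\beta^{e_i}-1$ for $i\ge1$. Since $\beta\ge2k$, we have $m\le s_i\le\beta^{e_i}-1$ for all $i\ge0$. Using $e_{i+1}=ke_i+1$, we get
$$s_{i+1}-s_i\ \ge\ (\beta-1)\beta^{ke_i}\ >\ k!\,L\,(s_i+1)^k.$$
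Also $|D|\ge n_0(k,L)>s_m$. Choose sets $D=D_m\supset D_{m-1}\supset\dots\supset D_0$ with $|D_i|=s_i$ for $i<m$, and write $D_0=\{b_1,\dots,b_m\}$.

The given isomorphism on $D_m$ respects $\emptyset$. Applying Proposition 4.2 for $i=m-1,\dots,0$ gives an isomorphism $A(D_i)\to B(D_i)$ that respects $\{b_1,\dots,b_{m-i}\}$. The last of these is anchored.

(3)⇒(4). We use the standard Ramsey argument for canonical functions; see [13]. Repeated use of Theorem 4.3 gives a support-preserving isomorphism $f:A\to B$.

For $S\subset\Omega$ of size $j\le k$, let $\sigma_S$ be a permutation that maps $[j]=\{1,\dots,j\}$ increasingly onto $S$. Color $S$ by the restriction of $\sigma_S^{-1}f\sigma_S$ to $A([j])$. There are finitely many colors. By Ramsey's theorem, there is an infinite $\Omega'\subseteq\Omega$ whose $j$-subsets all have the same color $f_j$, for each $j\le k$.

For a vertex $x$ with support $S$, define $gx=\sigma_Sf_{|S|}\sigma_S^{-1}x$. Then $g$ preserves supports, and $g(\sigma x)=\sigma g(x)$ whenever $\sigma$ is increasing on $S$. Moreover, $g=f$ on the vertices with support in $\Omega'$. Every finite $D$ can be mapped increasingly into $\Omega'$, so $g$ restricts to an isomorphism $A(D)\to B(D)$ for every finite $D$. Hence $g$ is an isomorphism. ∎

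**Proof of Theorem 5.1.**
Define a template $A_{\bar x}$ over the object set $\Omega\setminus C$. It has the same graph as $A$. A vertex $z$ has the new support $\operatorname{supp}z\setminus C$, and it is additionally colored by $\{i:x_i=z\}$. The group $\mathbb S(\Omega\setminus C)$ fixes $\bar x$, so this is a template of width $k$. Every new support can be renamed into $T$, so we may take $L=N$. Define $A_{\bar y}$ in the same way.

An isomorphism $A_{\bar x}(D\setminus C)\to A_{\bar y}(D\setminus C)$ is exactly an automorphism of $A(D)$ that takes $\bar x$ to $\bar y$. An anchored isomorphism $A_{\bar x}(T)\to A_{\bar y}(T)$ is exactly an automorphism of $\mathfrak H(C)$ that takes $\bar x$ to $\bar y$. The result follows from Theorem 4.4. ∎

**Proof of Corollary 5.3.**
Suppose that the MLN has $c$ constants, and $s$ predicates and formulas in total. For $|C|=k$,
$$N\le2^{\ell+1}s\,(c+3k)^k.$$
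The tagged graph can be built in time polynomial in this bound and the size of the MLN. Its orbits can be found with at most $N^2$ isomorphism tests for colored graphs, each of which takes time $\exp((\log N)^{O(1)})$ [14]. This proves the upper bounds, and the bound on the threshold follows from the formula for $n_0$.

For the converse reduction, take two disjoint graphs, and add to each an apex adjacent to all its vertices. Make each vertex a nullary atom. Put the formulas $u\wedge v$, for all edges $uv$, in one tied group. Put unit formulas on the two apexes in a second group. At every domain size, the apexes share an orbit exactly when the two graphs are isomorphic. ∎

**Proof of Corollary 5.4.**
Two atoms are adjacent in the graphical model when they form the scope of a feature. For $n\ge k$ this depends only on their type as a pair, because such a feature can be renamed into $D$ while both atoms stay fixed.

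The nodes and arcs of $\bar{\mathcal G}$ are the orbits of atoms and of adjacent pairs. The nodes and arcs of $\bar{\mathcal G}[i]$ correspond to the orbits of the full group that contain a pair $(i,u)$, or a triple $(i,u,v)$ with $u,v$ adjacent. Edges and incidences are obtained by permuting and deleting coordinates. All these data are therefore determined by $\varphi_n$ for $r=3$, which Corollary 5.2 computes. They in turn determine the two polytopes [1, Section 6 and Theorem 7.1].

All features of one type contribute the same expression to the lifted objective. A type of feature involving $j\le k$ anonymous objects has $n(n-1)\cdots(n-j+1)$ members. This proves the last assertion. ∎

**Proof of Corollary 5.5.**
Write the unnormalized log-density in its unique multilinear form $\sum_Jc_J(D)\prod_{u\in J}\omega_u$, where $J$ ranges over sets of atoms. Let $\operatorname{supp}J$ be the union of the supports of the members of $J$.

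Only features whose support contains $\operatorname{supp}J$ contribute to $c_J(D)$. For $W$ disjoint from $\operatorname{supp}J$, the total contribution of the features with support $\operatorname{supp}J\cup W$ depends only on $J$ and $|W|$. Hence $c_J(D)=P_J(|D|)$ for a polynomial
$$P_J(n)=\sum_{i\le k}c_{J,i}\binom{n-|\operatorname{supp}J|}{i}.$$
This polynomial is unchanged by renaming $J$, and it is zero if $|\operatorname{supp}J|>k$. In particular, only finitely many polynomials occur.

Form a template $A$ of width $k$ whose vertices are the atoms and the nonempty sets $J$ with $P_J\ne0$. Give the atoms their own color, color $J$ by $P_J$, and join $J$ to its members. The automorphisms of $A(D)$ are the permutations of atoms that preserve $J\mapsto P_J$. The permutations that preserve the distribution are those that preserve $J\mapsto P_J(|D|)$.

The first group is always contained in the second. They are equal unless two distinct polynomials among the $P_J$ agree at $|D|$, which happens for only finitely many sizes. Theorem 5.1 now gives the first assertion. For rational weights the polynomials are computable, so the tagged graph decides the condition. ∎

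**Proof of Proposition 6.1.**
Let $k=p$ be prime. For $t\in\mathbb F_p$, take a nullary predicate $z_t$ and a $(p-1)$-ary predicate $q_t$. For a set $J$ of $p-1$ variables or objects, let $Q_t(J)$ be the conjunction of $q_t$ over all orderings of $J$. Tie the formulas
$$\bigwedge_{i<j}x_i\ne x_j\ \wedge\ z_{t_1+\dots+t_p}\ \wedge\ \bigwedge_{i=1}^pQ_{t_i}(\{x_j:j\ne i\}),\qquad(t_1,\dots,t_p)\in\mathbb F_p^p.$$

Let $|T|\ge p$. We claim that an anchored automorphism of $A_M(T)$ takes $z_0$ to $z_1$ if and only if there are $c_J\in\mathbb F_p$, indexed by the $(p-1)$-subsets of $T$, such that
$$\sum_{a\in S}c_{S\setminus\{a\}}=1\quad\text{for every $p$-subset } S\subseteq T. \tag{9.3}$$

Given such numbers, send $z_t$ to $z_{t+1}$. For each ordering $\bar a$ of a set $J$, send $q_t(\bar a)$ to $q_{t+c_J}(\bar a)$. Fix all other atoms. By (9.3), this permutes the features belonging to each substitution, so it defines an anchored automorphism.

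Conversely, take an anchored automorphism with $z_0\mapsto z_1$. A feature with support $S$ of size $p$ and with all $t_i=0$ is mapped to a feature with support $S$ whose indices sum to $1$. Since supports are preserved, the atoms of $Q_0(J)$ are mapped onto those of some $Q_{c_J}(J)$. The index $c_J$ depends only on $J$, and (9.3) follows.

Suppose that $|T|=2p-2$. Fix $R\subset T$ of size $p-1$. Put $f(i)=-\sum_{j=1}^ij^{-1}\in\mathbb F_p$ for $0\le i\le p-1$, and set $c_J=f(|J\cap R|)$. For a $p$-subset $S$, the number $i=|S\cap R|$ lies between $1$ and $p-1$. The left side of (9.3) is
$$if(i-1)+(p-i)f(i)=i\,(f(i-1)-f(i))=1.$$
So the system is solvable.

Suppose that $|T|=2p-1$. Each $J$ lies in exactly $p$ sets $S$. Summing (9.3) gives $0=\binom{2p-1}{p}=1$ in $\mathbb F_p$, so there is no solution. By Theorem 5.1 with $C=\emptyset$, the atoms $z_0$ and $z_1$ lie in different orbits on all large domains, although they pass the test with $2k-2$ tagged objects. The templates $A_{z_0}$ and $A_{z_1}$ give the corresponding examples for Theorems 4.3 and 4.4. ∎

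**Proof of Proposition 6.2.**
Let $\alpha$ say that all of $x_1,\dots,x_k$ are named constants. Let $\alpha'$ say that they are equal to one another and are not named constants. Both conditions can be written with equalities. Take the formula
$$\big((\alpha\wedge u)\vee(\alpha'\wedge v)\big)\wedge q(x_1,\dots,x_k).$$
Its nonconstant features form two disjoint stars. The star at $u$ has $c^k$ leaves, and the star at $v$ has $n$ leaves. An automorphism takes $u$ to $v$ exactly when these numbers are equal. ∎

**Proof of Proposition 6.3.**
*Part (1).* Let $\psi$ be a relational first-order sentence that does not mention $u$ or $v$, and take the single formula $u\wedge(v\vee\psi)$. If $\psi$ has no model of size $n$, the feature equals $u\wedge v$, and $u,v$ can be exchanged. Otherwise $u$ is true in every world that satisfies the feature, while $v$ is not, so they lie in different orbits. Thus they share an orbit at every size exactly when $\psi$ has no finite model. This is undecidable by Trakhtenbrot's theorem [15].

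*Part (2).* Suppose there are $t$ sorts, and choose a set $T_i$ of $2k-1$ objects in each. Let $\mathcal E_j$ be the following statement: for all finite $D_{j+1},\dots,D_t$, the ground graph on $T_1,\dots,T_j,D_{j+1},\dots,D_t$, with the objects of the first $j$ sorts tagged, has an automorphism taking $u$ to $v$.

Fixing all sorts except the $j$-th gives a template of width $k$, in which the tags of the earlier sorts are ordinary colors. Theorem 5.1 with $C=\emptyset$ therefore gives $\mathcal E_{j-1}\Leftrightarrow\mathcal E_j$. The statement $\mathcal E_0$ is the one to be decided, and $\mathcal E_t$ concerns a single finite graph.

For the last assertion, let $P$ and $Q$ be polynomials in $n_1,\dots,n_t$ with nonnegative integer coefficients. For each monomial $n_{i_1}\cdots n_{i_d}$ of $P$, counted with multiplicity, add a formula $u\wedge q(x_1,\dots,x_d)$. Here $q$ is a new predicate and $x_l$ has sort $i_l$. Do the same for $Q$ and $v$, and tie all the formulas. The ground network consists of two stars, with $P(n_1,\dots,n_t)$ and $Q(n_1,\dots,n_t)$ leaves. So $u$ and $v$ share an orbit for some choice of sizes exactly when $P=Q$ has a solution in nonnegative integers. This is undecidable [16]. ∎
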